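# Understanding When SGD Memorizes Random Labels in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liang and Zhang proposed that random labels harm the generalization of stochastic gradient descent (SGD) through the variance of the stochastic gradients. Their stability analysis, like others for general nonconvex losses, covers only training times logarithmic in the sample size $n$. We determine how long the variance remains in control. Consider any model with three bounded derivatives and labels with noise variance $\nu^2$. If the noise-free learning curve is integrable, multi-pass SGD generalizes essentially as well as a fixed predictor until training time $(n/\nu^2)^{1/3}$, up to a logarithmic factor. No convexity of the risk is assumed, and the number of parameters enters only through its logarithm. Conversely, we construct a model on which SGD fits every corrupted label by time $O((n/\nu^2)^{1/3}\log n)$. We also show that, up to logarithms, the weight decay needed to prevent memorization is $(\nu^2/n)^{1/3}$.

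## 1 Introduction

In supervised learning one seeks a parameter in a set $\Omega\subset\mathbb R^d$ that solves the population risk minimization problem
$$\min_{w\in\Omega}\ f(w):=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\tag{PRM}$$
where $z=(x,y)$ consists of an input and a label. Given an i.i.d. sample $S=\{z_1,\dots,z_n\}$, one runs SGD with stepsizes $\alpha_t$ on its empirical counterpart
$$\min_{w\in\Omega}\ f_S(w):=\frac1n\sum_{i=1}^n\ell(w;z_i).\tag{ERM}$$
We write $\operatorname{gen}(w):=f(w)-f_S(w)$ for the generalization error, and we call $\sum_t\alpha_t$ the *training time*.

Large networks can fit labels that have been replaced at random, although they fit true labels sooner (Zhang et al. 2017). Zhou, Liang and Zhang (2018) traced the effect of such labels to the variance of the stochastic gradients. They proved a generalization bound containing this variance, and observed that the variance grows with the fraction of random labels.

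Their proof lets a perturbation grow by a factor $1+\alpha_tL$ at each step, where $L$ is the smoothness constant. It therefore gives no information after training time of order $\log n$. A linear model, in contrast, needs time of order $n$ to memorize noise. This leaves a basic question: *how soon can a nonlinear model memorize random labels, and how does that time depend on their variance?*

### Our Contributions

We answer this question up to logarithmic factors. Let $\nu^2$ be the variance of the label noise, and put
$$\kappa:=(\nu^2/n)^{1/3}.$$

First, we remove the label noise from the exponent of the stability bound (Theorem 1). The remaining exponent is the area under the learning curve of gradient descent with infinite data. When this area is bounded, SGD generalizes until time $1/\kappa$, up to a logarithm. The area is zero for fully random labels and a model initialized with zero output. It is bounded under a gradient dominance condition (Theorem 3).

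Second, we show that $1/\kappa$ is the true threshold (Theorem 2). On a model with polynomially many parameters, the generalization error rises from $\tilde O(\nu/\sqrt n)$ to order $\nu^2$ between the times $c/(\kappa\log n)$ and $C\log n/\kappa$. If the model starts at a small distance $r$ from the Bayes predictor, the threshold becomes $\min\{1/\kappa,1/r\}$.

Third, we locate the critical regularization weight (Theorem 4). The regularized bounds of Zhou, Liang and Zhang need a weight $\lambda>L$, which makes every regularized loss convex. For a model that starts at the Bayes predictor, the weight needed to stop memorization is $\kappa$, up to logarithms.

### Related Works

Hardt, Recht and Singer (2016) bounded the stability of nonconvex SGD for stepsizes $O(1/t)$, and Kuzborskij and Lampert (2018) made the bound data dependent. Longer training has been handled under additional structure:

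- a convex empirical risk (Lei and Ying 2020);
- a gradient dominant empirical risk (Charles and Papailiopoulos 2018);
- a homogeneous network (W. Ma et al. 2026);
- a sample size larger than $d$ (Mei, Bai and Montanari 2018).

The closest stability results are those of Richards and Rabbat (2021) and Richards and Kuzborskij (2021), both for full-batch descent. The former assume a bound on the negative empirical curvature along the path. The latter obtain such a bound for shallow networks whose width is at least cubic in the training time. For a general model, the standard bound on this curvature is the square root of the training loss, which is of order $\nu$ until the noise has been fitted. We prove that the noise contributes only about $\kappa$.

Robustness to label noise through early stopping or regularization is known in or near the kernel regime (Li, Soltanolkotabi and Oymak 2020; Hu, Li and Yu 2020; Boncoraglio and Zdeborová 2026). Montanari and Urbani (2025) derive a separation between learning and overfitting times for two-layer networks by dynamical mean field theory. Teng, Ma and Yuan (2022) split training into signal and noise parts, and assume this splitting for general nonlinear models. To our knowledge, the cube-root threshold is new.

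Our proofs borrow several ideas. Amir, Livni and Srebro (2022) compare gradient descent with its population path for convex losses. Our auxiliary paths are block versions of the leave-one-out sequences of C. Ma et al. (2020). Splitting a sample into blocks also underlies Feldman and Vondrák (2019). The lower bound indexes samples by well-separated directions, as in Feldman (2016), and stores the sample in the iterate, as in Amir, Koren and Livni (2021). It also uses the balancedness invariant of factorized models (Du, Hu and Lee 2018).

## 2 Preliminary and Leave-Block-Out Stability

Let $\Omega$ be closed and convex, and fix $w_0\in\Omega$. With indices $\xi_t$ drawn independently and uniformly from $[n]$, the iterates are
$$w_{t+1}=P_t\big(w_t-\alpha_t\nabla\ell(w_t;z_{\xi_t})\big),\qquad t=0,\dots,T-1.\tag{SGD}$$
Until Section 5, $P_t$ is the projection onto $\Omega$. Norms are Euclidean for vectors and spectral for matrices.

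**Assumption 1.** For a vector-valued model $g$, the loss is
$$\ell(w;z)=\psi(g(w;x))-\langle y,g(w;x)\rangle+\psi_0(y),$$
and $\ell(w_0;\cdot)$ is integrable. Moreover:

1. The function $\psi$ is convex and $\nabla\psi$ is 1-Lipschitz.
2. For each $x$ and unit vector $v$, the function $\langle v,g(\cdot;x)\rangle$ is twice differentiable. On $\Omega$, its gradient and Hessian have norm at most 1, and its Hessian is 1-Lipschitz.
3. The residual $e(w;z):=\nabla\psi(g(w;x))-y$ has norm at most $M$ on $\Omega$, where $M\ge1$.

This covers the square, logistic and softmax cross-entropy losses. A bound $K\ge1$ in item 2 reduces to 1 on replacing $g(w)$ by $g(w/K)$, which multiplies training time by $K^2$. For example, tanh networks of fixed depth with bounded inputs and spectrally bounded layers have a constant $K$ independent of their width.

The assumption implies that $\|\nabla\ell\|\le\|e\|$, that $e$ is 1-Lipschitz in $w$, and that $\nabla\ell$ is $L$-Lipschitz with $L=1+M$. The letters $C,c$ denote positive constants depending only on $M$.

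We split the residual as $e=\bar e-\varepsilon$, where
$$\varepsilon:=y-\mathbb E[y\mid x],\qquad \bar e(w;x):=\nabla\psi(g(w;x))-\mathbb E[y\mid x].$$
Then $\|\bar e\|\le M$ and $\|\varepsilon\|\le2M$.

**Assumption 2.** $\mathbb E\|\varepsilon\|^2\le\nu^2$ for some $\nu\in(0,1]$.

If deterministic one-hot or $\pm1$ labels are replaced by uniform ones with probability $p$, one can take $\nu^2=\min\{2p,1\}$.

The *population path* is defined by $\bar w_0=w_0$ and $\bar w_{t+1}=P_t(\bar w_t-\alpha_t\nabla f(\bar w_t))$. It is deterministic and depends on the labels only through $\mathbb E[y\mid x]$. Put
$$r_t^2:=\mathbb E\|\bar e(\bar w_t;x)\|^2,\qquad \nu_t^2:=\nu^2+r_t^2.$$
Thus $r_t$ is the noise-free learning curve, and $\nu_t^2$ bounds the variance of the stochastic gradient at $\bar w_t$.

For a block $B\subset[n]$, the *leave-block-out path* runs SGD with the same indices, but uses $\nabla f$ in place of $\nabla\ell(\cdot;z_{\xi_t})$ whenever $\xi_t\in B$. It is independent of the samples in $B$. For $B=[n]$ it is the population path.

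To compare two paths, define
$$R(v):=\frac1n\sum_i\|\bar e(v;x_i)\|,\qquad Q(v,w):=\frac1n\sum_i\|\bar e(w;x_i)-\bar e(v;x_i)\|^2,$$
$$N_i(v,w):=\int_0^1\nabla^2\langle\varepsilon_i,g(\cdot;x_i)\rangle\big(v+s(w-v)\big)\,ds.$$

**Proposition 1.** Under Assumption 1, for $v,w\in\Omega$ and $D=w-v$,
$$\langle\nabla f_S(w)-\nabla f_S(v),D\rangle\ \ge\ \frac{Q(v,w)}2-\Big(R(v)+\Big\|\frac1n\sum_iN_i(v,w)\Big\|+\frac{\|D\|^2}8\Big)\|D\|^2 .$$

The label noise enters only through the matrices $N_i$, which have mean zero for fixed $v,w$. The difficulty is that the iterates of SGD depend on the same noise.

## 3 Generalization Bound and Memorization Time of SGD

For $\delta\in(0,1)$, put $\Lambda:=\log(3ndT/\delta)$.

**Theorem 1 (Bound before the threshold).** Let Assumptions 1 and 2 hold. Put
$$A:=\sum_{t<T}\alpha_tr_t,\qquad \Gamma:=C_0\Lambda\exp(3A),$$
where $C_0$ is a sufficiently large constant depending only on $M$. Suppose that $\sum_t\alpha_t\le\tau$ and $\alpha_t\le\tau/n$ for a number $\tau$ with
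$$\nu^{-2}\le\tau\le\frac1\Gamma\Big(\frac n{\nu^2}\Big)^{1/3}.$$
Then, with probability at least $1-\delta$ over the sample and the indices, for all $t\le T$,
$$\|w_t-\bar w_t\|\le\frac{\Gamma\nu\tau}{\sqrt n},\qquad |\operatorname{gen}(w_t)-\operatorname{gen}(\bar w_t)|\le\frac{C\Lambda\nu_t}{\sqrt n}.$$
For the square loss, the second bound also holds for $|\operatorname{gen}(w_t)|$ itself. If $\delta\le n^{-2}$, then for all $t\le T$,
$$|\mathbb E\operatorname{gen}(w_t)|\le C\Lambda\Gamma\,\frac{\nu_t\nu\tau}{n}.$$

*Outline of the Proof of Theorem 1.* We split the sample into about $1/\kappa$ blocks. On each block, the matrices $N_i$ concentrate along the corresponding leave-block-out path. While SGD stays within $\kappa$ of all these paths, the Lipschitz Hessian transfers this concentration to SGD. Proposition 1 then controls the growth of the distances to these paths and to the population path. A stopping time closes the argument. The complete proof is in Appendix A.2.

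The condition $\alpha_t\le\tau/n$ holds for any constant stepsize with $T\ge n$ and training time at most $\tau$. Since $\bar w_t$ is deterministic, $\operatorname{gen}(\bar w_t)$ is the ordinary sampling error of a fixed predictor. The first bound is at most $\sqrt\kappa$. Hence on *every* input, including those with corrupted labels, SGD predicts almost as the population path does.

If all labels are uniformly random and the model outputs zero at $w_0$, then $r_t=0$ for the losses listed above. In that case $A=0$, and the theorem needs nothing from the model beyond Assumption 1.

For the converse, consider the following *random-label problem*. The input is uniform on $\{1,\dots,n^3\}$. The label is $+1$, and is replaced by a uniform sign with probability $p$. The loss is $\frac12(g-y)^2$. Here $\nu^2=p(2-p)$, and the Bayes risk is $f^*=\nu^2/2$.

**Theorem 2 (Memorization at the threshold).** There are absolute constants $M$ and $C_1$ with the following property. Let $n^{-1/10}\le p\le1$ and $0\le r\le n^{-1/4}$, and put
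$$\tau=\frac{C_1\log n}{\kappa+r}.$$
There is a model for the random-label problem that satisfies Assumption 1, with $d=O(n^3)$, $\Omega=\mathbb R^d$, $w_0=0$ and $r_0=r$, for which the following holds. For every $T\in[n\log^2n,n^{10}]$, SGD with stepsize $\tau/T$ reaches, with probability $1-o(1)$, an iterate $w_t$ with $t\le T$ and
$$\operatorname{sign}g(w_t;x_i)=y_i\ \text{ for all }i,\qquad f_S(w_t)\le f^*/10.$$
In particular, $\operatorname{gen}(w_t)\ge0.45\,\nu^2$.

*Outline of the Proof of Theorem 2.* One block of parameters fits the noise linearly, so its squared norm is about $\nu^2s^2/n$ at time $s$. The model adds this squared norm to every prediction. The resulting bias creates negative curvature of the same size in a second block, and its integral $\nu^2s^3/n$ becomes significant at $s\approx1/\kappa$. The curvature amplifies a tiny vector that encodes the whole sample. A cubic term then reads all the labels from that vector. The complete proof is in Appendix A.3.

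**Corollary 1 (Memorization time).** Let $p,r,T,M$ be as in Theorem 2, and use a constant stepsize. Consider all models for the random-label problem that satisfy Assumption 1 with $d\le n^{10}$ and $r_0\le r$. Put
$$\tau_*:=\min\{(n/\nu^2)^{1/3},\,1/r\}.$$
If the training time is at most $c\tau_*/\log n$, every such model has $\min_tf_S(w_t)\ge(1-o(1))f^*$ with probability $1-o(1)$. For some such model and a training time at most $C\tau_*\log n$, one has $\min_tf_S(w_t)\le f^*/10$ with probability $1-o(1)$.

*Proof.* The second claim is Theorem 2. For the first, the stepsize is below $1/L$ for large $n$, so $f(\bar w_t)-f^*=r_t^2/2$ is nonincreasing. With $\tau=c\tau_*/\log n$ we get $A\le r\tau\le1$. Theorem 1 with $\delta=1/n$ now bounds the generalization error by $o(\nu^2)$, while $f\ge f^*$. ∎

The exponential dependence on $A$ is necessary. For $p=1$ and $r=n^{-1/4}$, Theorem 2 gives memorization at time $O(n^{1/4}\log n)$ with $A=O(\log n)$. Thus $\exp(3A)$ cannot be replaced by $\exp(o(A))$. The Lipschitz Hessian and some dependence on $d$ are necessary as well.

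**Proposition 2.** For $r=0$, Theorem 2 holds with the much shorter time $\tau=C\nu^{-2}\log n$ under either of the following changes:

1. The model is only required to have a bounded, Lipschitz gradient.
2. The dimension may be $\exp(O(n\log n))$.

## 4 Generalization Bound under Gradient Dominance

We next bound $A$ for a model that starts far from the Bayes predictor. Let $f^*$ be the Bayes risk, obtained by minimizing over the output separately at each $x$.

**Theorem 3.** Let Assumption 1 hold, with $\Omega=\mathbb R^d$ and $\alpha_t\le1/L$. Suppose that, for some $\gamma>0$,
$$f(\bar w_t)-f^*\le\frac1{2\gamma}\|\nabla f(\bar w_t)\|^2\qquad\text{for all }t<T.$$
Then $A\le3\sqrt{f(w_0)-f^*}/\gamma$.

The condition concerns one deterministic path and imposes nothing on the empirical risk. For fixed $\gamma$ and initial risk, we have $\Gamma=O(\Lambda)$. The population path then approaches the Bayes risk exponentially fast, and by Theorem 1 SGD follows it until time of order $(n/\nu^2)^{1/3}/\Lambda$. Thus learning the signal and fitting the noise are separated by a polynomially long interval.

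## 5 Regularized Nonconvex Optimization

Let $h$ be a continuous, 1-strongly convex function on $\Omega$, possibly nonsmooth. Proximal SGD and all the auxiliary paths now use
$$P_t(v):=\arg\min_{u\in\Omega}\ \alpha_t\lambda h(u)+\tfrac12\|u-v\|^2.$$
This map is $(1+\alpha_t\lambda)^{-1}$-Lipschitz, a standard fact that Zhou, Liang and Zhang also use.

**Theorem 4 (Critical regularization weight).**

1. Let Assumptions 1 and 2 hold. Put $A:=\sum_{t<T}\alpha_t(r_t-\lambda/4)_+$ and $\Gamma:=C_0\Lambda\exp(3A)$. If $\Gamma\kappa\le\lambda\le\nu^2$ and $\alpha_t\le1/(\lambda n)$, then all conclusions of Theorem 1 hold with $\tau=1/\lambda$, whatever the training time.
2. Theorem 2 remains true for proximal SGD with $h(w)=\frac12\|w\|^2$ and any $\lambda\le(\kappa+r)/(C_1\log n)$.

Suppose that $r_0=0$ and $h(w)=\frac12\|w-w_0\|^2$. The population path is then constant and $A=0$. A weight $C_0\Lambda\kappa$ prevents memorization, with $T$ entering only through $\log T$. A weight $\kappa/(C_1\log n)$ can fail to do so.

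## 6 Conclusion

For smooth models with an integrable noise-free learning curve, SGD does not fit random labels before time $(n/\nu^2)^{1/3}$, and it can fit all of them at that time, up to logarithms. The same scale determines the critical weight decay. The lower bound uses a specially constructed model, so particular architectures may memorize later. It remains open whether more bounded derivatives raise the exponent, and what the exact logarithmic factor is.

## References

- Amir, Koren and Livni (2021). SGD generalizes better than GD (and regularization doesn't help). COLT.
- Amir, Livni and Srebro (2022). Thinking outside the ball. arXiv:2202.13328.
- Boncoraglio and Zdeborová (2026). When is early stopping beneficial under label noise? arXiv:2610.33846.
- Charles and Papailiopoulos (2018). Stability and generalization of learning algorithms that converge to global optima. ICML.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
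- Feldman (2016). Generalization of ERM in stochastic convex optimization. NeurIPS.
- Feldman and Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT.
- Freedman (1975). On tail probabilities for martingales. Ann. Probab.
- Hardt, Recht and Singer (2016). Train faster, generalize better. ICML.
- Hu, Li and Yu (2020). Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR.
- Kuzborskij and Lampert (2018). Data-dependent stability of stochastic gradient descent. ICML.
- Lei and Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML.
- Li, Soltanolkotabi and Oymak (2020). Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS.
- C. Ma, Wang, Chi and Chen (2020). Implicit regularization in nonconvex statistical estimation. Found. Comput. Math.
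- W. Ma, Sui, Teng, Wang, Xu and Yang (2026). Generalization bounds of stochastic gradient descent in homogeneous neural networks. arXiv:2602.22936.
- Mei, Bai and Montanari (2018). The landscape of empirical risk for nonconvex losses. Ann. Statist.
- Montanari and Urbani (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. NeurIPS.
- Richards and Kuzborskij (2021). Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723.
- Richards and Rabbat (2021). Learning with gradient descent and weakly convex losses. arXiv:2101.04968.
- Teng, Ma and Yuan (2022). Towards understanding generalization via decomposing excess risk dynamics. ICLR.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Zhang, Bengio, Hardt, Recht and Vinyals (2017). Understanding deep learning requires rethinking generalization. ICLR.
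- Zhou, Liang and Zhang (2018). Understanding generalization error of SGD in nonconvex optimization. arXiv:1802.06903.

## A Proof of Main Results

Write $\mathbb E_t$ for expectation given $S,\xi_0,\dots,\xi_{t-1}$. We use two standard inequalities, valid for all $\zeta>0$.

*Bernstein (Tropp 2012).* Let $Y_1,\dots,Y_s$ be i.i.d. scalars, vectors in $\mathbb R^d$ or $d\times d$ matrices, with $\|Y_i\|\le b$ and $\mathbb E\|Y_i\|^2\le v^2$. Then $\|\sum_i(Y_i-\mathbb EY_i)\|\le C(v\sqrt{s\zeta}+b\zeta)$ with probability at least $1-2d\exp(-\zeta)$.

*Freedman (1975).* Let $X_s$ be martingale differences with $|X_s|\le b$ and $\sum_s\mathbb E_sX_s^2\le v^2$. Then $\sum_sX_s\le C(v\sqrt\zeta+b\zeta)$ with probability at least $1-\exp(-\zeta)$.

### A.1 Proof of Proposition 1

Fix one sample. Let $J$ be the Jacobian of $g$, and put $q=\bar e(w)-\bar e(v)$. Since $\nabla\ell=J^\top(\bar e-\varepsilon)$,
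$$\langle\nabla\ell(w)-\nabla\ell(v),D\rangle=\langle q,J(w)D\rangle+\langle\bar e(v)-\varepsilon,(J(w)-J(v))D\rangle.$$
Co-coercivity of $\nabla\psi$ gives $\langle q,g(w)-g(v)\rangle\ge\|q\|^2$. Also, $\|J(w)D-g(w)+g(v)\|\le\|D\|^2/2$. The first term is therefore at least
$$\|q\|^2-\tfrac12\|q\|\|D\|^2\ge\tfrac12\|q\|^2-\tfrac18\|D\|^4.$$
The second term is at least $-\|\bar e(v)\|\|D\|^2-D^\top N_i(v,w)D$. Average over the sample. ∎

### A.2 Proof of Theorem 1 and Theorem 4(1)

We treat both results together, with $\lambda=0$ for Theorem 1. In both cases $A=\sum_t\alpha_t(r_t-\lambda/4)_+$, and
$$\nu^2\tau\ge1,\qquad \tau\ge\min\Big\{\sum_t\alpha_t,\frac1\lambda\Big\},\qquad \alpha_t\le\frac\tau n,\qquad \alpha_t\lambda\le1,\qquad \Gamma\kappa\tau\le1.$$
We take $C_0\ge1$. No constant $C$ in Steps 1–5 depends on $C_0$.

**Step 1: Blocks and radii.** We have $\kappa\le1/\tau\le\nu^2$, and hence $n\kappa^2=\nu^2/\kappa\ge1$. Put $m=n\kappa$, so that $\nu\sqrt m=n\kappa^2\ge1$. Partition $[n]$ into $k=\lceil1/\kappa\rceil\le2/\kappa$ blocks $B_1,\dots,B_k$, each of size at most $2m$. Put $B_0=[n]$, $m_0=n$, and $m_j=m$ for $j\ge1$.

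Let $w^j_t$ be the leave-block-out path of $B_j$, so that $w^0_t=\bar w_t$. Define
$$D^j_t=w_t-w^j_t,\qquad \omega_j=\frac{\nu\tau\sqrt{m_j}}n,\qquad \rho_j=\Gamma\omega_j.$$
Then
$$\rho_0=\Gamma\kappa^{3/2}\tau\le\sqrt\kappa,\qquad \rho_1=\Gamma\kappa^2\tau\le\kappa,\qquad \rho_j^2\le\frac{\nu^2m_j}n,\qquad \alpha_t\le\omega_j.\tag{1}$$
Our goal is to show that $\|D_t^j\|\le\rho_j$ for all $j$ and $t$.

**Step 2: Concentration along the auxiliary paths.** Put
$$\phi_i(w)=\ell(w;z_i)-f(w),\qquad d^j_t=\|w^j_t-\bar w_t\|,\qquad \sigma^j_t=\nu_t+d^j_t.$$
Let $\mathcal E_t$ be the event that $R(\bar w_t)\le r_t+C\Lambda\kappa$ and that, for every $0\le j\le k$,
$$\Big\|\sum_{i\in B_j}\nabla\phi_i(w^j_t)\Big\|\le C\Lambda\sigma^j_t\sqrt{m_j},\qquad \sum_{i\in B_j}\|\nabla\phi_i(w^j_t)\|^2\le C\Lambda(\sigma^j_t)^2m_j,\tag{2}$$
$$\Big|\sum_{i\in B_j}\big(\phi_i(w^j_t)-\phi_i(\bar w_t)\big)\Big|\le C\Lambda d^j_t\sigma^j_t\sqrt{m_j},\tag{3}$$
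$$\Big\|\sum_{i\in B_j}N_i(v,w^j_t)\Big\|\le C\Lambda\nu\sqrt{m_j}\qquad\text{for }v\in\{\bar w_t,w^j_t\}.\tag{4}$$

All the $\mathcal E_t$ hold together with probability at least $1-\delta/3$. To see this, condition on the indices and on the samples outside $B_j$. This fixes $w^j_t$, and the samples in $B_j$ remain i.i.d. Apply Bernstein's inequality with $\zeta=C\Lambda$, using $\nu\sqrt{m_j}\ge1$ to absorb its second term. The required estimates are as follows.

- For (2), the vectors are centered and bounded by $2M$. Their second moment is at most $(\sigma_t^j)^2$, and so their fourth moment is at most $C(\sigma_t^j)^2$.
- For (3), $|\ell(w^j_t;z)-\ell(\bar w_t;z)|\le d^j_t\min\{M,\|e(\bar w_t;z)\|+d^j_t\}$.
- For (4), $N_i$ is centered because $\mathbb E[\varepsilon\mid x]=0$, and $\|N_i\|\le\|\varepsilon_i\|$.
- The mean of $R(\bar w_t)$ is at most $r_t$, and its deviation is at most $C\Lambda/\sqrt n\le C\Lambda\kappa$.

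A union bound over $j$ and $t$ proves the claim.

**Step 3: Curvature before a stopping time.** Let $\theta$ be the first $t\le T$ at which $\mathcal E_t$ fails or some $\|D^j_t\|$ exceeds $\rho_j$. Put $\theta=T+1$ if there is no such time. For $s<\theta$, (1) gives $d^j_s\le2\sqrt\kappa\le2\nu$, and hence $\sigma^j_s\le3\nu_s$.

We claim that
$$\Big\|\frac1n\sum_iN_i(w^j_s,w_s)\Big\|\le C\Lambda\kappa\qquad(s<\theta,\ 0\le j\le k).\tag{5}$$
Each $N_i$ is $M$-Lipschitz in each argument. For $i\in B_l$ with $l\ge1$, replace the pair $(w^j_s,w_s)$ by $(\bar w_s,w^l_s)$ if $j=0$, and by $(w^l_s,w^l_s)$ otherwise. This changes $N_i$ by at most $3M\rho_1\le3M\kappa$. By (4), the new average has norm at most $Ck\Lambda\nu\sqrt m/n\le C\Lambda\kappa$. This proves (5).

Put $Q_s=Q(\bar w_s,w_s)$. For $j\ge1$ and $s<\theta$ we also have
$$R(w^j_s)\le R(w_s)+\rho_1\le r_s+\sqrt{Q_s}+C\Lambda\kappa.\tag{6}$$

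**Step 4: One iteration.** The gradients used by $w_s$ and $w^j_s$ differ by
$$G^j_s=\nabla\ell(w_s;z_{\xi_s})-\nabla\ell(w^j_s;z_{\xi_s})+\mathbf 1\{\xi_s\in B_j\}\nabla\phi_{\xi_s}(w^j_s).$$
This is a difference of two gradients of norm at most $M$, so $\|G_s^j\|\le2M$. For $s<\theta$, (1) and (2) give
$$\mathbb E_s\|G^j_s\|^2\le C\Lambda\nu_s^2m_j/n.\tag{7}$$
Define the martingale differences
$$X^j_s=\mathbf 1\{s<\theta\}\big(\|D^j_s-\alpha_sG^j_s\|^2-\mathbb E_s\|D^j_s-\alpha_sG^j_s\|^2\big).$$
Expand the square and apply Proposition 1, together with (1), (2), (5), (6) and the Lipschitz bound on $P_s$. For $s<\theta$ this yields
$$\begin{aligned}(1+\alpha_s\lambda)^2\|D^j_{s+1}\|^2\le{}&(1+2\alpha_sr_s)\|D^j_s\|^2+\alpha_sW^j_s\\&+C\Lambda\alpha_s\Big(\kappa\rho_j^2+\frac{\nu_s\sqrt{m_j}}n\rho_j\Big)+\alpha_s^2\mathbb E_s\|G^j_s\|^2+X^j_s,\end{aligned}\tag{8}$$
where $W^0_s=-Q_s$ and $W^j_s=2\sqrt{Q_s}\,\rho_j^2$ for $j\ge1$.

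**Step 5: Closing the recursion.** Unrolling (8) produces the deterministic weights
$$\Pi_{s,t}=\frac1{(1+\alpha_s\lambda)^2}\prod_{l=s+1}^{t-1}\frac{1+2\alpha_lr_l}{(1+\alpha_l\lambda)^2}\le\exp\Big(2A-\frac\lambda2\sum_{l=s}^{t-1}\alpha_l\Big).$$
Here we used $(1+x)^{-2}\le\exp(-x)$ on $[0,1]$. Put $H=\exp(3A)$. Comparing the sums with an integral, and using $r_s\le\lambda/4+(r_s-\lambda/4)_+$, we obtain
$$\Pi_{s,t}\le H,\qquad \sum_{s<t}\alpha_s\Pi_{s,t}\le2H\tau,\qquad \sum_{s<t}\alpha_s\Pi_{s,t}r_s\le H.$$
Since $\nu\tau\ge\nu^2\tau\ge1$ and $r_s\le M$, it follows that
$$\sum_{s<t}\alpha_s\Pi_{s,t}\nu_s\le3H\nu\tau,\qquad \sum_{s<t}\alpha_s\Pi_{s,t}\nu_s^2\le CH\nu^2\tau.$$
By (7) and $\alpha_s\le\tau/n$,
$$\sum_{s<\min\{t,\theta\}}\Pi_{s,t}\alpha_s^2\mathbb E_s\|G^j_s\|^2\le CH\Lambda\omega_j^2.\tag{9}$$

For $s<\theta$, the quantity $\|D^j_s-\alpha_sG^j_s\|^2$ differs from $\|D^j_s\|^2$ by at most $C\rho_j\alpha_s\|G^j_s\|$. Thus $|\Pi_{s,t}X^j_s|\le CH\rho_j\omega_j$. By (9), the conditional variances of these terms sum to at most $CH^2\Lambda\rho_j^2\omega_j^2$. Freedman's inequality and a union bound show that, with probability at least $1-\delta/3$,
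$$\sum_{s<t}\Pi_{s,t}X^j_s\le CH\Lambda\rho_j\omega_j\qquad\text{for all }j,t.$$

Work on this event and on all the $\mathcal E_t$, and let $t\le\min\{\theta,T\}$. Since $\omega_j=\rho_j/\Gamma$ and $\kappa\tau\le1/\Gamma$, the second line of (8) contributes at most $CH\Lambda\rho_j^2/\Gamma=(C/C_0)\rho_j^2$ in total. For $j=0$ we obtain
$$\|D^0_t\|^2+\sum_{s<t}\alpha_s\Pi_{s,t}Q_s\le(C/C_0)\rho_0^2.$$
The Cauchy–Schwarz inequality and $\tau\rho_0^2\le\tau\kappa\le1/\Gamma$ then give
$$\sum_{s<t}\alpha_s\Pi_{s,t}\sqrt{Q_s}\le\big(2H\tau\,(C/C_0)\rho_0^2\big)^{1/2}\le C/C_0.$$
Hence $\|D^j_t\|^2\le(C/C_0)\rho_j^2$ for $j\ge1$ as well. For large $C_0$ this rules out $\theta\le T$. In particular, $\|w_t-\bar w_t\|\le\rho_0$ for all $t\le T$, which is the first claim.

**Step 6: Generalization.** Put
$$Y_t=\frac1n\sum_{j=1}^k\sum_{i\in B_j}\phi_i(w^j_t).$$
By independence, $\mathbb EY_t=0$. Recall that $\operatorname{gen}(w)=-\frac1n\sum_i\phi_i(w)$ and that $k\sqrt m/n\le2/\sqrt m$.

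On the event of Step 5, expand $\phi_i(w_t)$ around $w^j_t$ for $i\in B_j$. By (2) and $\rho_1^2\le\kappa\rho_1=\Gamma\nu^2\tau/n$,
$$|\operatorname{gen}(w_t)+Y_t|\le\frac{C\Lambda\nu_t\rho_1}{\sqrt m}+C\rho_1^2\le C\Lambda\Gamma\frac{\nu_t\nu\tau}n\le\frac{C\Lambda\nu_t}{\sqrt n}.\tag{10}$$
By (3),
$$|\operatorname{gen}(\bar w_t)+Y_t|\le C\Lambda\nu_t\sqrt{\kappa/m}=C\Lambda\nu_t/\sqrt n.$$
Together these prove the second claim.

For the square loss, $\ell(\bar w_t;z)=\frac12\|e\|^2$ is bounded and has second moment at most $C\nu_t^2$. Bernstein's inequality gives $|\operatorname{gen}(\bar w_t)|\le C\Lambda\nu_t/\sqrt n$ for all $t$, outside a further event of probability $\delta/3$.

Finally, $\|D^j_{s+1}\|\le(\|D^j_s\|+2M\alpha_s)/(1+\alpha_s\lambda)$ always holds. Hence $\|D^j_t\|\le2M\tau$ and $|\operatorname{gen}(w_t)+Y_t|\le C\tau$ on every event. If $\delta\le n^{-2}$, then $\delta\tau\le\nu^2\tau/n$. Taking expectations and using the middle bound in (10) proves the last claim. ∎

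### A.3 Proof of Theorem 2 and Theorem 4(2)

We allow weight decay $0\le\lambda\le1/\tau$. Put $\alpha=\tau/T$ and $\beta=1/(1+\alpha\lambda)$, so that $\beta^T\ge\exp(-1)$. Constants $C,c$ are absolute and independent of $C_1$, and $n$ is large.

The parameter ranges give $n^{1/4}\le\tau\le C_1n^{11/30}\log n$. Consequently,
$$\tau=o(p\sqrt n),\quad \tau r^2=o(p^2),\quad \alpha^2T=o(p^2),\quad \alpha\sqrt\tau\log n=o(p),\quad \tau p^2\to\infty.\tag{11}$$
Also, $p\le\nu^2\le2p$ and $p\le|\varepsilon_i|\le2$, and $\varepsilon_i$ has the sign of $y_i$.

**Step 1: The model.** Let $N=n^3$ and $\eta=n^{-13}$. Let $\mathcal P$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $n$ nonzero entries. For $\pi\in\mathcal P$, put $\varepsilon_\pi(x)=\pi_x-(1-p)$ if $\pi_x\ne0$, and $\varepsilon_\pi(x)=0$ otherwise.

Since $|\mathcal P|\le3^N$, the standard packing bound for the sphere gives unit vectors $v_\pi\in\mathbb R^{N'}$, with $N'=O(N)$, whose pairwise distances are at least 1.

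Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/16]$ and 0 on $[1/8,\infty)$. Fix a smooth $\varsigma:\mathbb R\to[-1,1]$ that vanishes near 0 and equals the sign function outside $[-1/2,1/2]$. We apply $\varsigma$ to vectors coordinatewise.

For $w=(\mathbf m,\mathbf a,\mathbf b,\mathbf u)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{N'}\times\mathbb R^{N'}$, define
$$\Phi_\pi(w)=\eta^3\langle\mathbf u,v_\pi\rangle\,\chi\big(\|\varsigma(\mathbf m/\eta)-\pi\|^2\big)+\|\mathbf u\|^3\chi\Big(\Big\|\frac{\mathbf u}{\|\mathbf u\|}-v_\pi\Big\|^2\Big),$$
where the last term is zero at $\mathbf u=0$. The model is
$$g(w;x)=1-p+r+\chi\Big(\frac{\|w\|^2}{64}\Big)\Big[\frac{\mathbf m_x}n+\mathbf a_x+\frac{\|\mathbf a\|^2}2-\langle\mathbf b,\mathbf u\rangle+\sum_{\pi\in\mathcal P}\varepsilon_\pi(x)\Phi_\pi(w)\Big].$$

We check Assumption 1. Within each of the two families of cutoffs indexed by $\pi$, the supports are disjoint. The $j$th derivative of $\mathbf m\mapsto\varsigma(\mathbf m/\eta)$ has operator norm $O(\eta^{-j})$, which the factor $\eta^3$ offsets for $j\le3$. The sum of the cubic terms is positively homogeneous of degree three, with uniformly bounded derivatives on the unit sphere. It therefore has a Lipschitz Hessian. The outer cutoff equals 1 for $\|w\|\le2$ and vanishes for $\|w\|\ge3$.

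Thus $g$, its first two derivatives and the Lipschitz constant of its Hessian are bounded by an absolute constant. The rescaling of Section 2 gives item 2 of Assumption 1. It preserves $\lambda\tau$ and changes only $C_1$, so we analyze $g$ as written. Clearly $r_0=r$.

**Step 2: The dynamics.** By a union bound and Chebyshev's inequality, with probability $1-o(1)$ the inputs $x_i$ are distinct and
$$\Big|\frac1n\sum_i\varepsilon_i\Big|\le\sqrt{\frac{\log n}n},\qquad 0.9\nu^2\le\frac1n\sum_i\varepsilon_i^2\le1.1\nu^2.$$
Fix such a sample. Let $\pi^*\in\mathcal P$ satisfy $\pi^*_{x_i}=y_i$, and put $v=v_{\pi^*}$. Let $\iota_t$ be the indicator that every index has been drawn before step $t$.

We will have $\mathbf b_t=b_tv$ and $\mathbf u_t=u_tv$. Put
$$Z_t=\tfrac12\|\mathbf a_t\|^2+b_t^2,\qquad c_t=r+\tfrac12\|\mathbf a_t\|^2-b_tu_t.$$
Let $\theta$ be the first time that $u_t^3\ge3/4$ or $Z_t\ge(p/100)^2$, capped at $T$. We show by induction that the following hold for $t\le\theta$.

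- The vectors $\mathbf b_t,\mathbf u_t$ are multiples of $v$, with $u_t\ge|b_t|$. Both vanish if $\iota_t=0$.
- The vectors $\mathbf m_t,\mathbf a_t$ are supported on the inputs already drawn.
- At each such input, $y_i\mathbf m_{t,x_i}\ge\eta$. Moreover, $\|\mathbf m_t\|\le3\tau/n$.

Suppose these hold up to a time $t<\theta$. Then $\|w_t\|<2$, and $\varsigma(\mathbf m/\eta)$ is constant near $\mathbf m_t$. Its value is $\pi^*$ if $\iota_t=1$, and is otherwise at distance at least 1 from $\mathcal P$. The residual on sample $i$ is therefore
$$e_{t,i}=-(1-\eta^3u_t-u_t^3)\,\varepsilon_i+\big(c_t+\mathbf a_{t,x_i}+\mathbf m_{t,x_i}/n\big).\tag{12}$$
The last bracket has absolute value at most $p/30$. Hence
$$|e_{t,i}|\le3,\qquad -e_{t,i}\varepsilon_i\ge\varepsilon_i^2/5.\tag{13}$$

Write $e_t=e_{t,\xi_t}$, and let $\mathbf e_t$ be the coordinate vector of the input $x_{\xi_t}$. Put $U_t=u_t+b_t$ and $V_t=u_t-b_t$. Differentiating $g$ gives the updates
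$$\begin{aligned}\mathbf m_{t+1}&=\beta(\mathbf m_t-\alpha e_t\mathbf e_t/n),&\mathbf a_{t+1}&=\beta\big((1-\alpha e_t)\mathbf a_t-\alpha e_t\mathbf e_t\big),\\U_{t+1}&=\beta\big((1+\alpha e_t)U_t+F_t\big),&V_{t+1}&=\beta\big((1-\alpha e_t)V_t+F_t\big),\end{aligned}\tag{14}$$
where
$$F_t=-\alpha e_t\varepsilon_{\xi_t}(\eta^3\iota_t+3u_t^2)\ \ge\ \tfrac\alpha5\,\varepsilon_{\xi_t}^2(\eta^3\iota_t+3u_t^2).$$
The updates of $\mathbf b,\mathbf u$ are parallel to $v$, and $U,V$ stay nonnegative. By (13), each draw of $i$ adds between $\alpha p/(5n)$ and $3\alpha/n$ to $y_i\mathbf m_{x_i}$. Weight decay shrinks this by a total factor of at most 3, and $\alpha p/(15n)\ge\eta$. This completes the induction.

**Step 3: The sampling noise.** The following four statements hold together with probability $1-o(1)$.

(a) *Every index is drawn before step $\lceil T/4\rceil$.* The failure probability is at most $n\exp(-T/(4n))$.

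(b) *For all $s\le t\le\theta$, we have $|\sum_{s\le l<t}\alpha(e_l-c_l)|\le1$.* By (12), $|\mathbb E_le_l-c_l|\le2\sqrt{\log n/n}$, so the total drift is $o(1)$. The stopped martingale part has variance $O(\alpha^2T)=o(1)$, and Doob's inequality applies.

(c) *We have $Z_\theta<(p/100)^2$.* By (14), $b_{t+1}=\beta(b_t+\alpha e_tu_t)$. Therefore, for $t<\theta$,
$$Z_{t+1}\le Z_t-2\alpha e_t(c_t-r)-\alpha e_t\langle\mathbf a_t,\mathbf e_t\rangle+C\alpha^2.$$
Completing the square gives
$$-2(c_t-r)\,\mathbb E_te_t\le\tfrac12(r+\mathbb E_te_t-c_t)^2.$$
Also, $|\mathbb E_t[e_t\langle\mathbf a_t,\mathbf e_t\rangle]|\le3\|\mathbf a_t\|/\sqrt n\le p/\sqrt n$. By (11),
$$\mathbb EZ_\theta\le C\tau\Big(r^2+\frac{\log n}n+\frac p{\sqrt n}\Big)+C\alpha^2T=o(p^2),$$
and Markov's inequality proves (c).

(d) *For any $O(\log n)$ prescribed predictable sequences $k_s\in[0,1]$ and all $t$,*
$$\sum_{s<t}k_s\varepsilon_{\xi_s}^2\ge\frac{\nu^2}2\sum_{s<t}k_s-8\log n.$$
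Indeed, $Y_s=k_s\varepsilon_{\xi_s}^2/4$ lies in $[0,1]$, so $\exp(\sum_{s<t}(0.6\,\mathbb E_sY_s-Y_s))$ is a supermartingale. It ever exceeds $n^2$ with probability at most $n^{-2}$. We use (d) for $k_s=u_s^3\mathbf 1\{s<\theta\}$ and for the indicators of the first halves of the intervals in Step 4.

Assume (a)–(d). In Steps 4 and 5 we suppose that $\theta=T$ and derive a contradiction.

**Step 4: The encoded sample is amplified.** Put
$$J=\lceil51\log n\rceil,\qquad l=\lfloor T/(8J)\rfloor,\qquad t_1=\lceil T/4\rceil+1,\qquad t_2=t_1+2Jl\le T/2+2.$$
Split $[t_1,t_2)$ into $J$ intervals of $2l$ steps. We claim that
$$\sum_{t<t_2}\alpha u_t^2\ge1.\tag{15}$$

Suppose not. By (a) and (14), $U_{t_1}\ge\alpha p^2\eta^3/15\ge n^{-50}$. We now use (14), (b), the bound $|b_tu_t|\le u_t^2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. These give
$$\log2\ge\log U_{t_2}\ge-50\log n-4+\sum_{t_1\le t<t_2}\alpha\big(r+\tfrac12\|\mathbf a_t\|^2\big).$$
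The last sum is thus at most $J$, and one of the intervals, say $I$, satisfies
$$\sum_{t\in I}\alpha\big(r+\tfrac12\|\mathbf a_t\|^2\big)\le1.\tag{16}$$
On each subinterval of $I$ we then have $\sum\alpha c_t\le2$, and so $\prod\beta(1-\alpha e_t)\ge\exp(-5)$ by (b).

Put $\mu_t=\sum_i\varepsilon_i\mathbf a_{t,x_i}$. By (13) and (14),
$$\mu_{t+1}\ge\beta\big((1-\alpha e_t)\mu_t+\alpha\varepsilon_{\xi_t}^2/5\big).$$
In particular, $\mu_t\ge0$. Apply (d) to the first half of $I$, noting that $\nu^2l/\log n\to\infty$. It follows that $\mu_t\ge c\nu^2\alpha l$ throughout the second half. There,
$$\|\mathbf a_t\|^2\ge\frac{\mu_t^2}{1.1\,n\nu^2}\ge c\kappa^3(\alpha l)^2.$$
Now (16) yields $(\kappa\alpha l)^3\le C$ and $r\alpha l\le1$. But $(\kappa+r)\alpha l\ge C_1\log n/(9J)\ge C_1/500$. This is a contradiction for a large absolute $C_1$, which proves (15).

**Step 5: The cubic term takes over.** By (14) and $|\alpha e_t|\le1/2$,
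$$U_{t+1}V_{t+1}\ge\beta^2\big((1-\alpha^2e_t^2)U_tV_t+F_tu_t\big).$$
The product of all the factors $\beta^2(1-\alpha^2e_t^2)$ is at least an absolute constant. Put $K_t=\sum_{s<t}\alpha u_s^3$. By (d),
$$u_t^2\ge U_tV_t\ge c\sum_{s<t}\alpha\varepsilon_{\xi_s}^2u_s^3\ge c\big(\nu^2K_t/2-8\alpha\log n\big).$$
Hölder's inequality and (15) give $K_{t_2}\ge\tau^{-1/2}$. So by (11), for $t_2\le t<T$ we have $u_t^2\ge c\nu^2K_t$, and therefore
$$K_{t+1}\ge K_t\big(1+c\alpha\nu^3\sqrt{K_t}\big).$$
Here $\alpha\sqrt{K_t}\le\alpha\sqrt\tau=o(1)$. Since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$, each step decreases $K_t^{-1/2}$ by at least $c\alpha\nu^3$. Thus
$$0<K_T^{-1/2}\le\tau^{1/4}-c\nu^3\tau.$$
The right side is negative because $\tau\nu^4\to\infty$. This contradiction shows that $\theta<T$.

**Step 6: The labels are fitted.** By (c), the stopping rule was triggered by $u_\theta^3\ge3/4$, and $u_\theta^3\le3/4+O(\alpha)$. Formula (12) and the bound on its last bracket still hold at time $\theta$. Hence
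$$|e_{\theta,i}|\le\big(\tfrac14+\tfrac1{30}\big)|\varepsilon_i|\le0.29\,|\varepsilon_i|<1\qquad\text{for all }i.$$
All training labels are therefore predicted with the correct sign, and
$$f_S(w_\theta)\le\tfrac12(0.29)^2(1.1)\,\nu^2\le f^*/10.\qquad∎$$

### A.4 Proof of Proposition 2

Take $r=\lambda=0$, and delete the blocks $\mathbf a,\mathbf b$ from the model.

For item 1, replace $\|\mathbf u\|^3$ by $\|\mathbf u\|^2$. The resulting term is homogeneous of degree two and has a Lipschitz gradient.

For item 2, take the $v_\pi$ orthonormal, in dimension $|\mathcal P|\le(2N)^n$, and replace the second term of $\Phi_\pi$ by $\langle\mathbf u,v_\pi\rangle^2$. The sum of these terms is a quadratic form with bounded Hessian, so Assumption 1 holds after rescaling.

In both cases, stop when $u_t^2\ge3/4$. The induction of Step 2 applies with $u_t^2$ in place of $u_t^3$, and gives
$$u_{t+1}\ge u_t+\tfrac\alpha5\varepsilon_{\xi_t}^2(\eta^3\iota_t+2u_t).$$
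Suppose the process does not stop before time $T$. By (a), $u_{t_1}\ge n^{-50}$. Each later step increases $\log u_t$ by at least $\alpha\varepsilon_{\xi_t}^2/5$, and by (d) these increments sum to at least $c\nu^2\tau$. This is impossible when $\tau=C\nu^{-2}\log n$ with $C$ large. Step 6 then applies unchanged. ∎

### A.5 Proof of Theorem 3

Put $\Delta_t=\sqrt{f(\bar w_t)-f^*}$. For each $x$, the function $u\mapsto\psi(u)-\langle\mathbb E[y\mid x],u\rangle$ is 1-smooth, and its gradient at $g(\bar w_t;x)$ is $\bar e(\bar w_t;x)$. Its value there exceeds its infimum by at least $\|\bar e\|^2/2$. Averaging over $x$ gives $r_t\le\sqrt2\,\Delta_t$.

The descent lemma and gradient dominance give $\Delta_{t+1}^2\le(1-\gamma\alpha_t)\Delta_t^2$. Hence $\gamma\alpha_t\Delta_t/2\le\Delta_t-\Delta_{t+1}$. Summing over $t$ yields $A\le2\sqrt2\,\Delta_0/\gamma\le3\Delta_0/\gamma$. ∎
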